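# A Speed Limit for Functional Learning via Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns regression models whose coefficients depend on a function input variable through Gaussian or logistic bisigmoid interpolation functions on a regular grid. A persistently exciting regressor is known to excite such a model if the function input explores its domain slowly enough. We ask how slow is slow enough.

Suppose that the Gram matrix of the regressors over each time window has eigenvalues in $[\alpha,\beta]$. For a scalar function input that crosses the interpolation region, we show that it suffices to move less than $(2/\pi)\arctan\sqrt{\alpha/\beta}$ grid spacings per window. This limit holds for every width of the interpolation functions, and the resulting level of excitation is independent of their number. No larger limit holds for all widths. The same threshold applies to vector function inputs in the limit of dense trajectories. For one monotone sweep with $n$ functions of any fixed width, the critical number of windows is $n-1$ divided by the same constant.

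## 1 Introduction

In gain scheduling and learning control, the coefficients of a linear model are often functions of a measured operating point. Perkins, Mareels and Moore [1] learn these functions by least squares, using the signal model

$$y_k=\Phi_k'\Theta(x_k)+w_k,\qquad \Theta(x)=\sum_{j\in\Gamma_I}K_j(x)q_j .\tag{1.1}$$

Here $x_k\in\mathbb R^d$ is the function input, $\Phi_k\in\mathbb R^m$ is the regressor, $w_k$ is noise, and the $K_j$ are scalar interpolation functions. Stack the unknown vectors $q_j$ as $Q$ and the $K_j$ as $K_I$. The regressor for $Q$ is then $\Psi_k=K_I(x_k)\otimes\Phi_k$.

The two factors can be persistently exciting while their product is not. Theorem 4.1 of [1] resolves this by separating time scales. It assumes that

$$\alpha I\le\sum_{k=l+1}^{l+N}\Phi_k\Phi_k'\le\beta I\quad\text{for all }l,\tag{1.2}$$

that $K_I(x_k)$ is persistently exciting, and that $x_k$ varies slowly. The permitted speed depends on the excitation level and Lipschitz constant of $K_I$, and hence on the number and width of the interpolation functions. The question addressed here is: what is the true speed limit, and need it depend on these at all?

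Our answer is expressed through the angle

$$\omega=2\arctan\sqrt{\alpha/\beta}\in(0,\pi/2].\tag{1.3}$$

Take Gaussians or logistic bisigmoids on a grid of unit spacing, and a scalar function input that crosses the region they cover. If $x_k$ travels at most a distance $\Delta<\omega/\pi$ during each window, then $\Psi_k$ is exciting, uniformly in the number of functions. For any $\Delta>\omega/\pi$, and sufficiently many sufficiently wide functions, two different models can produce identical outputs forever.

The constant is thus exact as a width-independent bound on the distance per window. Under (1.2) it gives the bound $\omega/(\pi(N-1))$ on a single step. For $m=2$, this step bound is exact when $N=2$ and within a factor of two otherwise.

Earlier studies give excitation conditions for radial basis functions alone [2], identifiability conditions for parameter-varying ARX models [3,4], and conditions for passing excitation from inputs to regressors [5]. The closest sharp results are the sampling theorems for Gaussian and related shift-invariant spaces [6,7]. Those theorems concern the values of a scalar function. In (1.1) each sample reveals one component of a vector function, in a direction that changes from sample to sample. We know of no earlier determination of the resulting threshold.

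There are two main ideas in the paper. The first is that a parameter error can remain orthogonal to the regressors only by turning through the angle $\omega$ in every window. The second is that, starting from its largest value, a vector sum of interpolation functions turns by at most $\pi\ell$ over any distance $\ell<1/2$.

Several tools are borrowed. Working at a point of maximum modulus is familiar from Beurling's sampling theory [8]. Our scalar comparison lemma follows Kolmogorov's comparison argument for Euler splines. Bounding the length of a rational curve by counting crossings is the method of Wegert and Trefethen [9].

Section 2 collects preliminary results. Section 3 treats a single sweep, and Section 4 treats general trajectories. Section 5 gives examples, and Section 6 concludes.

## 2 Preliminary Definitions and Theorems

Throughout, $m\ge2$, $\Gamma_I$ is a finite subset of $\mathbb Z^d$, and $K_j(x)=\prod_{i=1}^dK(x^i-j^i)$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the supremum norm. Distances and path lengths in the function input space are measured in the $\ell^1$ norm $|\cdot|_1$.

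### 2.1 Function Representation

**Definition 2.1** A *generator* is an even, positive function $g$ that is holomorphic and exponentially decaying in a strip about the real axis, and is totally positive. The last condition means that $\det[g(s_i-t_j)]\ge0$ for all increasing finite sequences $s_i,t_j$. We call $K$ *admissible* if $K=g$ or $K(x)=\int_{x-1/2}^{x+1/2}g$ for some generator $g$.

The Gaussian and logistic densities are generators [10]. Hence, for every $b>0$, the two examples of [1] are admissible:

$$K(x)=e^{-bx^2/2},\qquad K(x)=\sigma(b(x+\tfrac12))-\sigma(b(x-\tfrac12)),\tag{2.1}$$

where $\sigma(t)=(1+e^{-t})^{-1}$.

**Theorem 2.1** (Schoenberg; see [10,11]) *The Fourier transform $\hat g$ of a generator is positive on the real line. If $\mu$ is a compactly supported signed measure consisting of finitely many atoms and a piecewise continuous density, then $g*\mu$ has no more sign changes than $\mu$.*

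The second statement also holds per period when $\mu$ is periodic. To see this, restrict $\mu$ to $l$ periods. By exponential decay, the convolution retains any given finite sign pattern of $g*\mu$ in all but a bounded number of these periods. Divide the counts by $l$ and let $l\to\infty$.

We compare all sums of interpolation functions with the alternating sum. Put

$$E(x)=\sum_{j\in\mathbb Z}(-1)^jK(x-j),\qquad M=E(0),\qquad C=E/M .$$

Then $E$ is even and $E(1-x)=-E(x)$. Also $E=g*\mu_0$, where $\mu_0$ is an alternating train of unit atoms if $K=g$, and a unit square wave otherwise.

**Lemma 2.2** *For admissible $K$ we have $M>0$, and $C$ decreases strictly from $1$ to $-1$ on $[0,1]$. The difference $C(x)-\cos\pi x$ does not change sign on $[0,1/2]$.*

**Proof** For each constant $\lambda$, the measure $\mu_0-\lambda\,dx$ has at most two sign changes per period. Thus $E$ crosses each level at most twice per period. Being even, it is monotone on $[0,1]$. It is analytic, and $\int_{-1}^1E(x)\cos\pi x\,dx=2\hat K(\pi)>0$, so it decreases strictly. Since $E(1)=-E(0)$, we have $M>0$.

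Next, $C-\lambda\cos\pi x$ is the convolution of $g$ with $\mu_0/M-\lambda\hat g(\pi)^{-1}\cos\pi x\,dx$. For either form of $\mu_0$, this measure has at most six sign changes per period.

Suppose that $C-\cos\pi x$ has opposite signs at points $0<s<t<1/2$. Choose $\lambda$ near $1$ so that these signs persist and the value $1-\lambda$ at the origin has the sign opposite to that at $s$. There are then two sign changes in $(0,1/2)$, and eight per period by symmetry. This is a contradiction. □

Let $\tau:[-1,1]\to[0,1]$ be the inverse of $C$. It is continuous and decreasing, with $\tau(1)=0$ and $\tau(0)=1/2$.

**Lemma 2.3** *Let $K$ be admissible and let $f=\sum q_jK_j$ be a finite scalar sum. Then*

$$M^d\max_j|q_j|\le\|f\|.\tag{2.2}$$

*If $\|f\|\le1$, then for all $x,y$,*

$$|\tau(f(x))-\tau(f(y))|\le|x-y|_1.\tag{2.3}$$

**Proof** Both statements follow from the case $d=1$ by treating one coordinate at a time. For a large even integer $T$, put $f_T=\sum_lf(\cdot-lT)$. As $T\to\infty$, we have $f_T\to f$ pointwise and $\|f_T\|\to\|f\|$.

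If (2.2) fails, translate and scale so that $q_0>1$ and $\|f\|<M$. For large $T$, the function $E-f_T$ alternates in sign at the integers. By the periodic form of Theorem 2.1, its $T$ coefficients per period must alternate strictly. They equal $(-1)^j$ wherever the coefficient of $f_T$ vanishes. Hence $1-q_0>0$, a contradiction.

For (2.3) we may assume $\|f\|<1$, by continuity. If it fails then, after a reflection if necessary, there are $x<y$ with $\tau(f(y))-\tau(f(x))>y-x$. Choose a noninteger $s$ such that

$$\tau(f(x))<x-s<y-s<\tau(f(y)).$$

For large $T$, the function $C(\cdot-s)-f_T$ has sign $(-1)^j$ at $s+j$. Its signs at $s<x<y<s+1$ are $+,-,+,-$. It therefore has at least $T+2$ sign changes per period.

This function is $g*\mu$ for a measure $\mu$ with only $T$ sign changes per period. Indeed, if $K=g$, at most one atom from $f_T$ lies between consecutive atoms of the shifted alternating train. In the other case, (2.2) gives $|q_j|<1/M$, so $\mu$ has the sign of the shifted square wave. This contradicts Theorem 2.1. □

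Applying (2.2) to $v'\Theta$ for unit vectors $v$ shows that it also holds for vector coefficients.

### 2.2 Excitation and Rotation

**Definition 2.2** Fix $0<\alpha\le\beta$. A *window* is a finite set $J$ of sampling instants such that $\alpha I\le\sum_{k\in J}\Phi_k\Phi_k'\le\beta I$.

**Lemma 2.4** *Let $J$ be a window. Suppose that the unit vectors $\theta_k$, $k\in J$, lie on a spherical curve of length at most $L\le\omega$. Then*

$$\sum_{k\in J}(\Phi_k'\theta_k)^2\ge(\alpha+\beta)\sin^2\frac{\omega-L}{2}.\tag{2.4}$$

**Proof** The right side decreases with $L$, so we may suppose the length is $L$. Parametrize the curve by arc length as $\theta(s)$, $|s|\le L/2$, with $\theta_k=\theta(s_k)$. Put $v=\theta(0)$ and $z=\theta/(v'\theta)$. We have $v'\theta(s)\ge\cos s$. Since $\theta$ and $\dot\theta$ are orthonormal almost everywhere,

$$|\dot z|=\frac{\sqrt{(v'\theta)^2+(v'\dot\theta)^2}}{(v'\theta)^2}\le\sec^2s .$$

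Let $\bar z$ be the mean of the two endpoints of $z$. Then $v'\bar z=1$, so $|\bar z|\ge1$. Moreover,

$$z(s_k)-\bar z=\frac12\int_{-L/2}^{L/2}\operatorname{sign}(s_k-s)\,\dot z(s)\,ds .$$

Minkowski's inequality and the two window bounds give

$$\Big(\sum_{k\in J}(\Phi_k'z(s_k))^2\Big)^{1/2}\ge\sqrt\alpha-\frac{\sqrt\beta}2\int|\dot z|\ge\sqrt\alpha-\sqrt\beta\tan\frac L2 .$$

Finally, $v'\theta_k\ge\cos(L/2)$, and $\sqrt\alpha\cos(L/2)-\sqrt\beta\sin(L/2)=\sqrt{\alpha+\beta}\,\sin((\omega-L)/2)$. □

**Remarks:**

1. We have $\cos\omega=(\beta-\alpha)/(\beta+\alpha)$, so $\omega$ is the angle that occurs in Wielandt's matrix inequality.

2. A rotation through $\omega$ is enough to escape detection. Identify $\mathbb R^2$ with $\mathbb C$ and set
$$\Phi_k=\mathrm i\sqrt{(\alpha+\beta)/2}\;\Theta(x_k)/|\Theta(x_k)|.\tag{2.5}$$
Then $\Phi_k'\Theta(x_k)=0$. If $\arg\Theta$ differs by $\omega$ at two samples, their Gram matrix has eigenvalues $\frac12(\alpha+\beta)(1\pm\cos\omega)$. These are $\beta$ and $\alpha$, so the two samples form a window.

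### 2.3 Least Squares Convergence

Put $R_k=\sum_{i\le k}\Psi_i\Psi_i'$. Once $R_k$ is invertible, the least squares estimate is $\hat Q_k=R_k^{-1}\sum_{i\le k}\Psi_iy_i$.

**Theorem 2.5** (Lai and Wei [12]) *Let $w_k$ be a martingale difference sequence for a filtration $\mathcal F_k$, with $\sup_k\mathbb E(|w_k|^{2+\delta}\mid\mathcal F_{k-1})<\infty$ a.s. for some $\delta>0$. Let $\Psi_k$ be $\mathcal F_{k-1}$-measurable. If $\lambda_{\min}(R_k)\to\infty$ and $\log\lambda_{\max}(R_k)=o(\lambda_{\min}(R_k))$ a.s., then*

$$|\hat Q_k-Q|^2=O\big(\log\lambda_{\max}(R_k)/\lambda_{\min}(R_k)\big)\quad\text{a.s.}$$

For a fixed finite data record we write $R$ for its information matrix. Thus $Q'RQ=\sum_k(\Phi_k'\Theta(x_k))^2$.

## 3 Identification from One Sweep (one dimensional problem)

### 3.1 The Signal Model

In this section $d=1$, $\Gamma_I=\{1,\dots,n\}$ with $n\ge2$, and $K$ is either function in (2.1). The model set consists exactly of the functions

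$$\Theta(x)=H(x)F(t),\qquad t=e^{bx},\tag{3.1}$$

where $H>0$ is fixed and $F$ is any vector polynomial of degree at most $n-1$.

For the Gaussian, take $H=te^{-bx^2/2}$. For the bisigmoid, $K_j$ is a multiple of $t/[(t+e^{b(j-1/2)})(t+e^{b(j+1/2)})]$, and we take $H=t/\prod_{j=0}^n(t+e^{b(j+1/2)})$. In both cases the $K_j/H$ are $n$ polynomials of degree at most $n-1$. They are independent by (2.2).

### 3.2 The Number of Windows Required

**Definition 3.1** A *sweep of $W$ windows* consists of points $a_0<\dots<a_W$ and windows $J_1,\dots,J_W$ such that $x_k\in[a_{i-1},a_i]$ for $k\in J_i$.

**Theorem 3.1** *Consider the model of Section 3.1, with any $b>0$.*

*(a) If the data contain a sweep with $W\omega>(n-1)\pi$, then $R>0$.*

*(b) If $0<W\omega<(n-1)\pi$ and $m=2$, then any interval $[a_0,a_W]$ carries a sweep with $x_k=a_k$ and $J_i=\{i-1,i\}$ for which $R$ is singular.*

**Proof** (a) Suppose that $\Theta\not\equiv0$ and $\Phi_k'\Theta(x_k)=0$ for all $k$. Let $\Theta$ have $l$ distinct zeros in $[a_0,a_W]$. Divide the corresponding scalar factors out of $F$. This leaves a polynomial $\tilde F$ of degree at most $n-1-l$ that does not vanish on the interval.

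Crofton's formula states that the length of a smooth spherical curve $\theta$ is $\pi$ times the mean number of zeros of $v'\theta$, with $v$ uniform on the sphere. Hence $\theta=\tilde F/|\tilde F|$ has length at most $\pi(n-1-l)$.

At least $W-2l$ of the intervals $[a_{i-1},a_i]$ contain no zero of $\Theta$. By Lemma 2.4, each of these contributes length at least $\omega$. So $(W-2l)\omega\le\pi(n-1-l)$. Since $2\omega\le\pi$, it follows that $W\omega\le(n-1)\pi$, contrary to the hypothesis.

(b) Take $F(t)=(t-t_0-\mathrm i\eta)^{n-1}$ with $e^{ba_0}<t_0<e^{ba_W}$ and $\eta>0$. Its argument increases strictly. The total increase over the interval tends to $(n-1)\pi$ as $\eta\to0$, and to $0$ as $\eta\to\infty$. Choose $\eta$ so that the increase is $W\omega$. Place the $a_k$ at equal increments of the argument, and define $\Phi_k$ by (2.5). □

**Remarks:**

1. For large $\beta/\alpha$, the critical number of windows is asymptotic to $\frac\pi2(n-1)\sqrt{\beta/\alpha}$. It can far exceed the number of unknowns.

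2. For a sweep from the first centre to the last, the critical mean distance per window is $\omega/\pi$, whatever $n$ and $b$.

3. The theorem does not allow the windows to overlap in $x$, and it gives no lower bound on $R$. The next section addresses both points.

## 4 Slow Variation in Least Squares

### 4.1 Covering the Interpolation Region

Now let $K$ be any admissible function and $d$ any dimension. Define the interpolation region by

$$\Gamma_x=\Big\{x:\sum_{j\in\Gamma_I}K_j(x)\ge M^d\Big\}.$$

By exponential decay, it lies within a distance $\rho$ of $\Gamma_I$, where $\rho$ depends only on $K$ and $d$.

**Definition 4.1** A data record *covers* a set with *drift* $\Delta$ and *gap* $r$ if each point of the set is within distance $r$ of a path of length at most $\Delta$ that passes through all the $x_k$ of some window.

Suppose that (1.2) holds and $|x_{k+1}-x_k|_1\le\epsilon$. Join the samples of a record of length at least $N$ by straight segments. The record then covers, with drift $(N-1)\epsilon$ and gap $r$, any set within distance $r$ of this polygon. When $d=1$, it covers any interval it crosses with gap zero. Monotonicity is not required.

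### 4.2 Rotation near a Maximum

**Lemma 4.1** *Let $\Theta$ be as in (1.1), with $\|\Theta\|=|\Theta(x_*)|=1$, and put $\theta=\Theta/|\Theta|$. Let $0\le s<1/2$.*

*(a) We have $x_*\in\Gamma_x$, and $|\Theta(x)|\ge C(s)>0$ whenever $|x-x_*|_1\le s$.*

*(b) If a path of length $\ell<1/2$ starts at $x_*$, its image under $\theta$ has length at most $\pi\ell$.*

*(c) If a path of length $\ell$ stays within distance $s$ of $x_*$, its image has length at most $\pi\ell/(1-2s)$.*

**Proof** By (2.2), $1\le\max_j|q_j|\sum_jK_j(x_*)\le M^{-d}\sum_jK_j(x_*)$. Thus $x_*\in\Gamma_x$. Applying (2.3) to $\Theta(x_*)'\Theta$ gives the rest of (a).

Consider a path of length at most $\ell$ on which $\Theta\ne0$. Let its image have length $\phi$, and let $\kappa_0,\kappa_1$ be the values of $|\Theta|$ at its ends. We claim that

$$|\tau(\kappa_0\cos\gamma)-\tau(\kappa_1\cos(\gamma+\phi))|\le\ell\quad\text{for every real }\gamma.\tag{4.1}$$

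First replace $\phi$ by the angle between the two end values of $\Theta$. The inequality is then (2.3) for $v'\Theta$, where $v$ is a suitable unit vector in a plane containing those values. Apply this version to the successive pieces of a partition of the path, increasing $\gamma$ each time by the angle just traversed. Add the inequalities. As the partition is refined, the sum of the angles tends to $\phi$, which proves (4.1).

If (b) fails, some initial part of the path has image length $\phi\in(\pi\ell,\pi/2)$. Here $\kappa_0=1$. Lemma 2.2 leaves two cases.

- If $C(x)\ge\cos\pi x$ on $[0,1/2]$, take $\gamma=0$. Then $\cos\phi\ge\kappa_1\cos\phi\ge C(\ell)\ge\cos\pi\ell$.
- If $C(x)\le\cos\pi x$ there, take $\gamma=\pi/2-\phi$. Then $\sin\phi\le C(1/2-\ell)\le\sin\pi\ell$.

Each case contradicts $\phi>\pi\ell$.

For (c), let $p$ be a positive integer and $\phi=\pi/(2p)$. Consider a piece of the path with image length $\phi$ and length $\ell_0$, oriented so that $\kappa_1\le\kappa_0$. For $0\le i<p$, (4.1) gives

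$$\tau(\kappa_0\cos((i+1)\phi))\le\tau(\kappa_1\cos((i+1)\phi))\le\tau(\kappa_0\cos i\phi)+\ell_0 .$$

Summing and using (a), we obtain $1/2\le s+p\ell_0$. Equivalently, $\phi\le\pi\ell_0/(1-2s)$. Cut the path into such pieces and a remainder of image length less than $\phi$, and let $p\to\infty$. □

### 4.3 The Speed Limit

**Theorem 4.2** *Let $K$ be admissible. Suppose that the data cover $\Gamma_x$ with gap $r<1/2$ and drift*

$$\Delta<\max\Big\{\frac\omega\pi-2r,\ \frac{(1-2r)\,\omega}{\pi+2\omega}\Big\}.\tag{4.2}$$

*Then $R\ge cI$, where $c>0$ depends only on $K,d,\alpha,\beta,\Delta,r$. In particular, $c$ is independent of $\Gamma_I$ and $m$.*

**Proof** Condition (4.2) implies that $r+\Delta<1/2$ and

$$L:=\min\Big\{\pi(2r+\Delta),\ \frac{\pi\Delta}{1-2r-2\Delta}\Big\}<\omega .$$

Let $\Theta\not\equiv0$ have maximum modulus at $x_*$. By Lemma 4.1(a), Definition 4.1 applies at $x_*$ and supplies a window $J$ and a path.

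The image of this path under $\theta$ has length at most $L$. For the first bound in $L$, split the path at its point nearest to $x_*$. Join each part to $x_*$ by a segment and apply Lemma 4.1(b). For the second bound, apply Lemma 4.1(c) with $s=r+\Delta$.

Lemma 2.4, Lemma 4.1(a) and (2.2) now give

$$\Big(\sum_{k\in J}(\Phi_k'\Theta(x_k))^2\Big)^{1/2}\ge c_0\max_j|q_j|,\qquad c_0=M^dC(r+\Delta)\sqrt{\alpha+\beta}\,\sin\frac{\omega-L}2 .\tag{4.3}$$

We pass to the Euclidean norm of $Q$ by localization, in the spirit of the use of Sjöstrand's lemma in [6]. Put

$$B(\nu)=\sup_x\sum_{j\in\mathbb Z^d}\ \sup_{|y-x|_1\le1}\big(e^{\nu|y-j|_1}-1\big)K_j(y).$$

Exponential decay gives $B(\nu)\to0$ as $\nu\downarrow0$. Fix $\nu>0$ with $\sqrt\beta B(\nu)\le c_0/2$.

For $i\in\Gamma_I$, let $\Theta^i$ have coefficients $q^i_j=e^{-\nu|i-j|_1}q_j$, and put $A_i=\max_j|q_j^i|\ge|q_i|$. Then

$$e^{-\nu|i-x|_1}\Theta(x)-\Theta^i(x)=\sum_j\big(e^{\nu(|i-j|_1-|i-x|_1)}-1\big)K_j(x)q_j^i .$$

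The bracket has modulus at most $e^{\nu|x-j|_1}-1$.

Apply (4.3) to $\Theta^i$. The points of the resulting window are within distance $1$ of each other. By Minkowski's inequality, the inner products of the displayed difference with the $\Phi_k$ of this window have Euclidean norm at most $\sqrt\beta B(\nu)A_i\le c_0A_i/2$. Consequently,

$$\frac{c_0^2}4|q_i|^2\le\sum_ke^{-2\nu|i-x_k|_1}(\Phi_k'\Theta(x_k))^2 .$$

Sum over $i$ and use $\sum_ie^{-2\nu|i-x|_1}\le(1+1/\nu)^d$. The result follows with $c=\frac14c_0^2(1+1/\nu)^{-d}$. □

**Remarks:**

1. For a scalar trajectory crossing $\Gamma_x$, condition (4.2) is simply $\Delta<\omega/\pi$. In higher dimensions the bound tends to this value as $r\to0$.

2. By (4.3), each diagonal block of $R^{-1}$ is at most $c_0^{-2}I$. This is an explicit bound on the least squares gain for each $q_j$.

3. Windows need not consist of consecutive instants. The theorem therefore includes the reordering of samples suggested in [1].

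The region $\Gamma_x$ can extend beyond the outermost centres, whereas [1] recommends placing centres on the edge of the domain. For Gaussians the extra margin can be removed.

**Theorem 4.3** *Let $K$ be Gaussian and $\Gamma_I=\{1,\dots,n\}^d$. If $n\ge n_0(b,d,\alpha,\beta,\Delta,r)$, then Theorem 4.2 holds with $[1,n]^d$ in place of $\Gamma_x$.*

**Proof** Choose $h\in(0,1)$ so that $\Delta/h$ and $r/h$ still satisfy the hypotheses. Let $\tilde K(x)=e^{-bhx^2/2}$, with margin $\tilde\rho$. For $z\in\mathbb Z^d$, put $\tilde x=z+(x-z)/h$ and $\delta=b(1-h)/(2h)$. Completing the square gives

$$e^{-\delta|x-z|^2}\Theta(x)=\sum_j\tilde K_j(\tilde x)\,e^{-\delta h|j-z|^2}q_j .$$

Fix an integer $D\ge\tilde\rho h/(1-h)$. Let $n\ge2D+1$ and $z\in\{1+D,\dots,n-D\}^d$. The image of $[1,n]^d$ under $x\mapsto\tilde x$ then contains $[1-\tilde\rho,n+\tilde\rho]^d$. Hence (4.3) applies to $\tilde K$ and the data $(\tilde x_k,\Phi_k)$, with a constant $\tilde c_0>0$. For every $j$,

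$$\tilde c_0^2e^{-2\delta h|j-z|^2}|q_j|^2\le\sum_ke^{-2\delta|x_k-z|^2}(\Phi_k'\Theta(x_k))^2 .$$

Assign to each $j$ the nearest permitted $z$. Then $|j-z|^2\le dD^2$, and each $z$ is used at most $(2D+1)^d$ times. Sum over $j$, noting that $\sum_ze^{-2\delta|x-z|^2}$ is bounded uniformly in $x$. □

### 4.4 Failure above the Limit

**Theorem 4.4** *Let $\epsilon>\omega/\pi$, and take the model of Section 3.1 with $m=2$. For all sufficiently small $b$, and then all sufficiently large $n$, there are periodic sequences $x_k,\Phi_k$ such that:*

*(a) $|x_{k+1}-x_k|\le\epsilon$, and $x_k$ crosses $[1-\rho,n+\rho]\supset\Gamma_x$ in each period;*

*(b) condition (1.2) holds with $N=2$, and $K_I(x_k)$ is persistently exciting;*

*(c) some $Q\ne0$ satisfies $\Psi_k'Q=0$ for every $k$.*

**Proof** We may assume $\epsilon\le1$. Choose $\psi\in(0,\pi)$ and $\lambda>1$ with $(\pi-\psi)/\lambda>\omega/\epsilon$. The function

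$$\chi(u)=\frac d{du}\arg(e^u-e^{\mathrm i\psi})=\frac{\sin\psi}{2(\cosh u-\cos\psi)}$$

is even, decreases on $[0,\infty)$, and has integral $\pi-\psi$. Take $b$ so small that

$$(\pi-\psi)/\lambda-b\chi(0)>\omega/\epsilon.\tag{4.4}$$

Put $\xi_j=(n+1)/2+\lambda(j-n/2)$. Define $\Theta$ by (3.1) with

$$F(t)=\prod_{j=1}^{n-1}\big(t-e^{b\xi_j+\mathrm i\psi}\big).$$

Then

$$\frac d{dx}\arg\Theta(x)=b\sum_{j=1}^{n-1}\chi(b(x-\xi_j)).$$

If the sum is extended over all $j\in\mathbb Z$, comparison with the integral bounds this expression below by the left side of (4.4). The added points $\xi_j$ are at distance at least $(\lambda-1)n/2-\rho-1$ from $[1-\rho,n+\rho+1]$. Their contribution therefore tends to zero uniformly on that interval as $n\to\infty$. For large $n$, the derivative exceeds $\omega/\epsilon$ throughout the interval.

Start at $a_0=1-\rho$. Choose $a_1,a_2,\dots$ at successive increments $\omega$ of $\arg\Theta$, stopping at the first $a_W\ge n+\rho$. Consecutive points are at most $\epsilon$ apart. Let $x_k$ run back and forth through them, and define $\Phi_k$ by (2.5).

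This gives (a), (c) and (1.2). There are at least $n$ distinct points $a_i$, so the vectors $K_I(a_i)$ span $\mathbb R^n$ by (3.1). Periodicity then gives the rest of (b). □

**Remarks:**

1. The value $\omega/\pi$ in (4.2) cannot be increased for any $m\ge2$ or any $d$. For $m>2$, add regressors $\sqrt\alpha\,e_3,\dots,\sqrt\alpha\,e_m$ to each window at one of its points. For $d>1$, use the $d$-dimensional margin $\rho$, multiply $\Theta$ by $\prod_{i\ge2}K(x^i-1)$, and repeat the samples on closely spaced parallel lines. The gap is then as small as desired.

2. For $N>2$, insert samples with zero regressor so that the nonzero regressors are alternately $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$ instants apart. Then (1.2) holds, with steps at most $\epsilon/\lfloor N/2\rfloor$. So for $d=1$ and $m=2$, the best step bound $\epsilon_*$ valid for all widths and all $n$ satisfies
$$\frac{\omega}{\pi(N-1)}\le\epsilon_*\le\frac{\omega}{\pi\lfloor N/2\rfloor}.$$

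### 4.5 Least Squares Algorithm

**Theorem 4.5** *Let $K$ be admissible, let (1.2) hold, and let $|x_{k+1}-x_k|_1\le\epsilon$. Suppose that, for some $S\ge N$, the polygon through any $S$ consecutive samples comes within $r<1/2$ of every point of $\Gamma_x$. If $\Delta=(N-1)\epsilon$ satisfies (4.2), then*

$$R_k\ge c\lfloor k/S\rfloor I,$$

*with $c$ as in Theorem 4.2. Under the noise and measurability assumptions of Theorem 2.5,*

$$|\hat Q_k-Q|^2=O(k^{-1}\log k)\quad\text{a.s.}$$

**Proof** Apply Theorem 4.2 to each block of $S$ samples. Since $\Psi_k$ is bounded, $\lambda_{\max}(R_k)=O(k)$, and Theorem 2.5 applies. □

## 5 Examples

Consider first a two-tap filter driven by a sinusoid,

$$y_k=\Theta_1(x_k)u_k+\Theta_2(x_k)u_{k-1}+w_k,\qquad u_k=\cos k\omega_0,\quad 0<\omega_0\le\pi/2,$$

with the interpolation functions of Section 3.1. A fixed invertible change of coordinates, absorbed into $Q$, makes the regressor $(\cos k\omega_0,\sin k\omega_0)'$. Consecutive samples then form windows with $\alpha=1-\cos\omega_0$ and $\beta=1+\cos\omega_0$. Thus $\omega$ is the input frequency $\omega_0$.

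By Theorem 4.2, any trajectory crossing $\Gamma_x$ identifies the filter if its speed stays below one grid spacing per half cycle of the input. Now allow any higher speed, with $b$ and $n$ as in Theorem 4.4. The upward pass constructed there, after a constant rotation of $\Theta$, gives a nonzero filter whose noise-free response vanishes throughout the pass.

Next take $\beta/\alpha=9$, so that $\omega/\pi\approx0.2048$. With $N=5$, a scalar function input may move $0.051$ grid spacings per sample, whatever the width and number of the functions. For one sweep with $n=16$, Theorem 3.1 shows that 74 windows always suffice and that 73 need not, although for $m=2$ there are only 32 unknowns.

## 6 Conclusion

For Gaussian and logistic bisigmoid interpolation on a grid, a sufficient separation of time scales is determined by the ratio $\beta/\alpha$ alone. A scalar function input that crosses the interpolation region may travel any fixed distance below $\omega/\pi$ grid spacings per window. No larger constant serves all widths. The same constant governs dense trajectories in higher dimensions and, for each fixed width, the number of windows in a monotone sweep.

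The exact step bound under (1.2) for $N>2$ remains open, as does the best drift bound for one fixed width. We have also assumed excitation of the regressor itself. For autoregressive models, a comparably sharp condition on the external input is still to be found.
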